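\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{\mathcal{D}}
\newcommand{\later}{{\blacktriangleright}}
\newcommand{\iFOL}{\ensuremath{\mathbf{iFOL}_{\blacktriangleright}}}
\newcommand{\conv}{=_{\mathit{fix}\beta}}
\newcommand{\add}{\mathit{add}}
\newcommand{\fib}{\mathit{fib}}
\newcommand{\fibs}{\mathit{fibs}}

\begin{document}
\title{Colouring First-Order Coinductive Uniform Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A colouring of a Horn clause program splits each symbol into finitely many versions and keeps some of the resulting clauses. We ask whether coinductive uniform proofs survive this operation. A proof of a closed atom in the first-order calculus \emph{co-fohh}, with arbitrary lemmas, unfolds to a possibly infinite derivation. We show that if this derivation can be coloured so that equal subterms get equal colours, then the coloured goal is again provable in \emph{co-fohh}. It is enough to colour a finite prefix that can be computed in advance. The same holds for first-order intuitionistic logic with L\"ob induction, but not for the higher-order calculus \emph{co-hohh}. As an application, the Fibonacci stream program of Komendantskaya and Li, started from any pair other than $(0,0)$, has no proof in \emph{co-hohh} or by L\"ob induction in which all quantifiers range over individuals, whatever lemmas and fixed-point terms are used.
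\end{abstract}

\section{Introduction}\label{sec:intro}

Under the coinductive reading of Horn clauses, a goal holds if it has a derivation, finite or infinite. Consider these clauses, in which all variables are universally quantified:

\medskip\noindent
(1) $r\ x\ x \supset q\ x$\\
(2) $r\ x\ y \supset r\ (s\ x)\ y$\\
(3) $q\ (s\ y) \supset r\ 0\ y$
\medskip

\noindent The goal $q\ 0$ has exactly one derivation. It counts down from $0$, then from $1$, then from $2$, and so on, and it never repeats an atom.

Komendantskaya and Li~\cite{KL} introduced \emph{coinductive uniform proofs} as finite certificates for such goals. Their four calculi form a diamond. Coinductive hypotheses are conjunctions of atoms in \emph{co-fohc} and \emph{co-hohc}, and may contain $\forall$ and $\supset$ in \emph{co-fohh} and \emph{co-hohh}. The two higher-order calculi also admit higher types and fixed-point terms. Our goal falls within \emph{co-fohh}. Write $N(x)$ for $\forall y\,(q\ (s\ y)\supset r\ x\ y)$. Clauses (3) and (2) give $N(0)$ and $N(x)\supset N(s\ x)$. The lemma $\forall x\,(N(x)\supset q\ x)$ then follows by coinduction, with clause (1) as the guard.

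Now let the numerals carry information. Replace $s$ by finitely many constructors $s_c$, replace $q$ and $r$ by finitely many predicates each, and keep any selection of the resulting clauses. We call this a \emph{colouring} of the program. It describes a nondeterministic machine that rereads its whole history before appending each new letter. The machine may get stuck, and the old lemma does not say which choices avoid this. \emph{If a goal has a coinductive uniform proof, and its derivation can be coloured, does the coloured goal have a proof as well?}

The answer also decides the example with which \cite{KL} closes:

\medskip\noindent
(4) $\add\ 0\ y\ y$\\
(5) $\add\ x\ y\ z \supset \add\ (s\ x)\ y\ (s\ z)$\\
(6) $\add\ x\ y\ z \land \fibs\ y\ z\ w \supset \fibs\ x\ y\ [x\,|\,w]$
\medskip

\noindent Komendantskaya and Li observe that the obvious lemma for this program depends on a fact about addition, for which they would need induction. This leaves open whether some other lemma would do. Nested implications can stand in for induction, as $N(x)$ does above, so a negative answer has to cover lemmas of every shape. We will also consider the variant without the stream:

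\medskip\noindent
(7) $\add\ x\ y\ z \land \fib\ y\ z \supset \fib\ x\ y$
\medskip

\noindent Our results are as follows.
\begin{itemize}
\item A \emph{co-fohh} proof of a closed atom lifts to every colouring of its derivation that is \emph{consistent}, meaning that equal subterms are coloured equally. The colouring of the derivation need not be periodic or even computable, and a computable finite prefix suffices (Theorem~\ref{thm:lift}).
\item If the derivation is unique and all its colourings are consistent, then one \emph{co-fohh} proof makes the calculus complete, and derivability decidable, for all coloured versions of the goal (Corollary~\ref{cor:complete}).
\item Lifting also holds for the logic \iFOL\ of Basold, Komendantskaya and Li~\cite{BKL}, taken with falsum, first-order terms and quantifiers over individuals (Theorem~\ref{thm:loeb}).
\item From any starting pair other than $(0,0)$, neither Fibonacci program has a proof in \emph{co-hohh} or \iFOL\ whose quantifiers all range over individuals (Theorem~\ref{thm:fib}). This allows arbitrary fixed-point terms, and it covers every proof to which the soundness theorem of~\cite{KL} applies.
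\item Lifting fails without consistency. It also fails in \emph{co-hohh}, where either higher types or infinite data alone are enough to break it (Proposition~\ref{prop:sharp}).
\end{itemize}

Section~\ref{sec:prelim} recalls the calculi. Section~\ref{sec:col} introduces colourings and states the lifting theorems. Section~\ref{sec:fib} treats the Fibonacci program, and Section~\ref{sec:concl} discusses related and future work. The appendices contain the proofs that are deferred or only sketched in the main text.

\section{Preliminaries, Invariants and Derivations}\label{sec:prelim}

Signatures are finite and first-order, and contain a constant. The signature $\Sigma$ is always taken large enough to contain the proof under discussion. The type of individuals is $\iota$. Until Section~\ref{sec:fib}, all terms are finite first-order terms.

A \emph{program} $P$ is a finite set of closed clauses $\forall\bar x\,(B\supset A)$, where $A$ is an atom and $B$ is a conjunction of atoms. A fact has body $\top$. The \emph{coinductive model} of $P$ is the largest set of finite and infinite closed atoms in which each atom is the head of a clause instance whose body lies in the set. \emph{Core formulae} are given by
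\[\varphi ::= A\mid\top\mid\varphi\land\varphi\mid\varphi\supset\varphi\mid\forall x\,\varphi .\]
The formula $\top$ is only a convenience, since $A\supset A$ can replace it. We write $\vdash$ for intuitionistic natural deduction, and read finite sets of formulae as conjunctions. On core formulae, $\vdash$ coincides with uniform provability~\cite{MNPS}.

The rule \textsc{co-fix} of~\cite{KL} derives $P\looparrowright\theta$, for a closed core formula $\theta$, from a \emph{guarded} uniform proof of $\theta$ from $P$ and $\theta$. Such a proof first decomposes $\theta$ by right rules. It resolves each resulting atomic goal against a member of $P$. The subgoals of that step may then use all assumptions, including $\theta$. As in~\cite{KL}, proven lemmas may be added to the program.

\begin{definition}[Provability]
A closed goal $G$ is \emph{provable} from $P$ in co-fohh if there are closed core formulae $\theta_1,\dots,\theta_k$ such that $P,\theta_1,\dots,\theta_{i-1}\looparrowright\theta_i$ for each $i$, and $P,\theta_1,\dots,\theta_k\vdash G$.
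\end{definition}

Provability in \emph{co-hohh} is defined in the same way. There, terms are simply typed $\lambda$-terms with $\mathit{fix}$, quantifiers may have higher types, and atoms are compared by the conversion $\conv$ generated by $\beta$-reduction and unfolding of $\mathit{fix}$.

The guard can be expressed in ordinary logic. For a closed core formula $\theta$, put
\[P^\theta=\{\,\forall\bar x\,((\theta\supset B)\supset A)\ \mid\ \forall\bar x\,(B\supset A)\in P\,\}.\]

\begin{lemma}[Invariants]\label{lem:inv}
A closed atom $A$ is provable from $P$ in co-fohh if and only if there is a closed core formula $\theta$ with $P^\theta\vdash\theta$ and $\theta\vdash A$.
\end{lemma}

A \emph{derivation} from $P$ is a possibly infinite tree. Each node carries a clause of $P$, together with closed finite terms for the variables occurring in it. The heads of the children of a node are its body atoms, in order. The head of the top node is the \emph{root}. The atoms of a derivation lie in the coinductive model. A \emph{partial derivation} is a finite tree of the same kind in which some leaves may be \emph{open}, that is, carry only an atom. It is a \emph{prefix} of any tree obtained by expanding its open leaves.

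\begin{lemma}[Unfolding]\label{lem:unfold}
A co-fohh proof of a closed atom $A$ determines a computable sequence of partial derivations $\D_0,\D_1,\dots$ with root $A$. Each is a prefix of the next, and $\D_n$ has no open leaf at depth less than $n$. Their union $\D$ is therefore a derivation of $A$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Colourings and the Lifting Theorem}\label{sec:col}

\begin{definition}[Colouring]
A \emph{colouring} of $\Sigma$ is a signature $\Sigma'$ with a type-preserving surjection $\Sigma'\to\Sigma$, called \emph{erasure}. The preimages of a symbol are its \emph{colours}. A colouring of $P$ is a program $P'$ over such a $\Sigma'$, each of whose clauses erases to a clause of $P$.
\end{definition}

\begin{definition}[Consistent lift]
A \emph{lift} to $P'$ of a derivation or partial derivation $d$ is a derivation or partial derivation from $P'$ that erases to $d$. It is \emph{consistent} if any two closed terms that occur in it, possibly as subterms, are equal whenever their erasures are equal.
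\end{definition}

Consistency does not constrain the colours of predicates. Nor does it ask that the colour of a term be computed from the colours of its subterms.

\begin{theorem}[Lifting]\label{thm:lift}
Fix a co-fohh proof of a closed atom $A$ from $P$, with $\D_n$ and $\D$ as in Lemma~\ref{lem:unfold}. From any colouring $P'$ of $P$ one can compute a number $N$ with the following property. If $\D_N$ has a consistent lift to $P'$ with root $A'$, then $A'$ is provable from $P'$ in co-fohh. In particular, this holds if $\D$ has such a lift.
\end{theorem}

\begin{proof}[Sketch]
Let $\theta$ be the invariant from Lemma~\ref{lem:inv}. It has a finite set $R(\theta)$ of coloured refinements. We repeatedly discard the refinements that the remaining ones do not support. After $N=|R(\theta)|$ rounds an invariant of $P'$ is left. A logical relation shows that the refinements surviving $n$ rounds account for every consistent lift of $\D_n$. The full proof is in Appendix~\ref{app:lift}.
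\end{proof}

\begin{corollary}[Completeness and decidability]\label{cor:complete}
Let a closed atom $A$ be provable from $P$ in co-fohh. Suppose that $A$ has only one derivation, and that all lifts of this derivation are consistent. Then, for every colouring $P'$ and every $A'$ erasing to $A$, the atom $A'$ has a derivation from $P'$ if and only if it is provable in co-fohh. This is decidable, given $P'$ and $A'$.
\end{corollary}

\begin{proof}
A derivation of $A'$ is a lift of $\D$, so it restricts to a consistent lift of $\D_N$ with root $A'$. Such a lift gives a proof by Theorem~\ref{thm:lift}, and a proof gives a derivation by Lemma~\ref{lem:unfold}. The three conditions are thus equivalent, and the one about $\D_N$ is a finite search. \qed
\end{proof}

\begin{example}
The corollary applies to clauses (1)--(3) and the goal $q\ 0$. In any lift, the argument of each $q$-atom is a subterm of the argument of the next, and every other term is a subterm of one of these. So there is just one coloured numeral of each length. Whenever one of the rereading machines of the introduction can run for ever, \emph{co-fohh} proves it.
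\end{example}

The logic \iFOL\ of~\cite{BKL} replaces the syntactic guard by a modality. It extends intuitionistic natural deduction for $\top,\land,\lor,\supset,\forall,\exists$ by the rules
\[
\frac{\Gamma\vdash\varphi}{\Gamma\vdash\later\varphi}\ \textsc{next}\qquad
\frac{\Gamma\vdash\later(\varphi\supset\psi)}{\Gamma\vdash\later\varphi\supset\later\psi}\ \textsc{mon}\qquad
\frac{\Gamma,\later\varphi\vdash\varphi}{\Gamma\vdash\varphi}\ \textsc{l\"ob}.
\]
We also include $\bot$ with its usual rule. A goal is provable from $P$ if it follows from $P^\later$, the result of prefixing each body atom of $P$ by $\later$. Here coinduction may be nested, and its hypotheses may contain $\lor$, $\exists$ and $\later$.

\begin{theorem}[Lifting for L\"ob induction]\label{thm:loeb}
Lemma~\ref{lem:unfold} and Theorem~\ref{thm:lift} remain true when co-fohh is replaced throughout by \iFOL\ with $\bot$, first-order terms and quantifiers over $\iota$.
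\end{theorem}

The proof is in Appendix~\ref{app:loeb}.

\section{Unprovability of the Fibonacci Program}\label{sec:fib}

We now admit arbitrary simply typed fixed-point terms, guarded or not. An \emph{$\iota$-proof} is a proof in \emph{co-hohh}, or in \iFOL\ with such terms and conversion, in which all quantifiers range over $\iota$. Binders inside terms may have any type. We first remove the infinite terms from $\iota$-proofs.

Let $M$ be a term of type $\iota$ whose free variables have type $\iota$. If $M$ has a normal form $|M|$, then $|M|$ is a first-order term, and it is unique by confluence. For a set $S$ of variables, call $M$ \emph{$S$-finite} if $|M|$ exists and contains no variable from $S$. For each predicate $p$ and set $I$ of its argument positions, take a new predicate $p_I$. Define
\begin{align*}
(p\ M_1\cdots M_k)_S&=p_I\,(|M_i|)_{i\in I}, \quad\text{where } I=\{i\mid M_i\text{ is $S$-finite}\},\\
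(\forall x\,\varphi)_S&=(\forall x\,\varphi_S)\land\varphi_{S\cup\{x\}},\\
(\exists x\,\varphi)_S&=(\exists x\,\varphi_S)\lor\varphi_{S\cup\{x\}},
\end{align*}
where $x\notin S$. The translation commutes with the other connectives. Let $P^\infty$ consist of the universal closures of $B_S\supset A_S$, for all clauses $\forall\bar x\,(B\supset A)$ of $P$ and all $S\subseteq\bar x$.

\begin{lemma}[Removing infinite terms]\label{lem:elim}
If a closed atom $A$ has an $\iota$-proof from $P$ in co-hohh, then $A_\emptyset$ is provable from $P^\infty$ in co-fohh. If it has an $\iota$-proof in \iFOL, then $A_\emptyset$ is provable from $P^\infty$ in \iFOL\ with first-order terms.
\end{lemma}

\begin{proof}
Let $x$ and $L$ have type $\iota$. A term of this type never stands in function position. Hence every reduct of $M[x:=L]$ is a reduct of $M$ in which each free occurrence of $x$ is replaced by some reduct of $L$. It follows that $M[x:=L]$ has a normal form exactly when $M$ has one and, if $x$ occurs in $|M|$, so does $L$. For $x\notin S$ this gives
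\[
(\varphi[x:=L])_S=\begin{cases}\varphi_S[x:=|L|]&\text{if $L$ is $S$-finite,}\\ \varphi_{S\cup\{x\}}&\text{otherwise.}\end{cases}
\]
By induction on deductions, $\Gamma\vdash\varphi$ now implies $\Gamma_S\vdash\varphi_S$ for all $S$. The displayed identity handles $\forall$-elimination and $\exists$-introduction. The two rules with an eigenvariable $x$ use the induction hypothesis for both $S$ and $S\cup\{x\}$. Convertible atoms have the same translation, and the remaining rules are unchanged.

Finally, $(P^\later)_\emptyset$ is equivalent to $(P^\infty)^\later$, and $(P^\theta)_\emptyset$ is equivalent to $(P^\infty)^{\theta_\emptyset}$. The first fact settles \iFOL. The second settles \emph{co-hohh}, because the proof of Lemma~\ref{lem:inv} extracts an invariant from a \emph{co-hohh} proof as well. \qed
\end{proof}

\begin{theorem}[Fibonacci]\label{thm:fib}
Let $a$ and $b$ be numerals, not both $0$. The goal $\exists w\,(\fibs\ a\ b\ w)$ holds in the coinductive model of (4)--(6), and $\fib\ a\ b$ holds in that of (4), (5), (7). Neither goal has an $\iota$-proof, in co-hohh or in \iFOL.
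\end{theorem}

\begin{proof}
Put $F_0=a$, $F_1=b$ and $F_{n+2}=F_n+F_{n+1}$. The atoms $\fibs\ F_n\ F_{n+1}\ [F_n,F_{n+1},\dots]$ and $\fib\ F_n\ F_{n+1}$, together with the true additions, show that the goals hold. Suppose that one of them has an $\iota$-proof.

\smallskip\noindent\emph{Reduction to finite terms.}
Take a new propositional atom $g$, and add the clause $\fibs\ a\ b\ w\supset g$ or $\fib\ a\ b\supset g$, as appropriate. Call the resulting program $P$. By Lemma~\ref{lem:elim}, $g$ is provable from $P^\infty$ with first-order terms.

We determine the derivations of $g$ from $P^\infty$. The only clause for $\add_{\{1,2\}}$ removes an $s$ from the first argument, so no atom with this predicate has a derivation. The versions of (6) and (7) with $z\in S$ and $x,y\notin S$ can therefore never be used. No atom with predicate $\fibs_{\{1,2,3\}}$ has a derivation either, since its finite third argument would shrink for ever. Write $\add$ for $\add_{\{1,2,3\}}$, and $\fib$ for $\fibs_{\{1,2\}}$ or $\fib_{\{1,2\}}$. The clauses that remain usable are (4), (5), (7) and $\fib\ a\ b\supset g$. So $g$ has exactly one derivation, which must be the derivation $\D$ of Lemma~\ref{lem:unfold}.

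\smallskip\noindent\emph{A colouring for each Turing machine.}
Let $\mathcal M$ be a deterministic Turing machine whose tape is infinite to the right. Assume that it starts on the empty tape and never writes the blank $\square$. A configuration is the non-blank part of the tape, with the state inserted before the scanned cell. The initial configuration is the single letter $q_0$, and each step adds at most one letter. Let $C$ consist of the states and the tape symbols, including $\square$. Consider these relations between words over $C$ of equal length:
\begin{align*}
T_0&=\{(w,\square^{|w|})\},\\
T_1&=\{(w,q_0\square^{|w|-1})\mid w\text{ is non-empty}\},\\
T_2&=\{(u\square w,\ u'\square^j)\mid u\text{ is a configuration with successor }u',\ j=|u\square w|-|u'|\}.
\end{align*}
A step changes a configuration only next to the state. So each $T_i$ is recognised by a nondeterministic finite automaton that reads pairs of letters and is computable from $\mathcal M$. Take the three automata to be disjoint, with initial states $p_0,p_1,p_2$.

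Give $s$ the colours $s_c$ for $c\in C$. Identify the word $c_1\cdots c_k$ with the term $s_{c_1}(\cdots(s_{c_k}\,0))$. Give $\add$ a colour $\add_p$ for each automaton state $p$, with the clauses
\begin{align*}
&\add_p\ 0\ y\ y &&\text{for each accepting state }p,\\
&\add_{p'}\ x\ y\ z\supset\add_p\ (s_c\ x)\ y\ (s_d\ z)&&\text{for each transition }p\xrightarrow{(c,d)}p'.
\end{align*}
For words $x$ and $y$, the atom $\add_{p_i}\,x\ y\ z$ has a derivation exactly when $z=x'y$ for some $(x,x')\in T_i$.

Fix $m\geq1$ with $F_m\geq2$. Let $\tau(n)$ be $0$ for $n<m$, be $1$ for $n\in\{m,m+1\}$, and be $2$ for larger $n$. Give $\fib$ the colours $\fib_0,\dots,\fib_{m+2}$, with the clauses
\begin{align*}
&\add_{p_{\tau(n)}}\,x\ y\ z\land\fib_{\min(n+1,m+2)}\ y\ z\supset\fib_n\ x\ y\qquad(0\leq n\leq m+2),\\
&\fib_0\ \square^a\ \square^b\supset g .
\end{align*}
All other symbols have one colour. These clauses form a colouring $P_{\mathcal M}$ of $P^\infty$.

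\smallskip\noindent\emph{Its derivations.}
The atom $g$ has a derivation from $P_{\mathcal M}$ exactly when there is an infinite sequence of words with
\[w_0=\square^a,\qquad w_1=\square^b,\qquad w_{n+2}=w_n'\,w_{n+1},\qquad(w_n,w_n')\in T_{\tau(n)}.\]
The words up to $w_{m+3}$ always exist. Both $w_{m+2}$ and $w_{m+3}$ have the form $q_0\square w$ with $w$ non-empty. Now let $n\geq m+2$, and suppose that $w_n=u\square w$ for a configuration $u$ and a non-empty $w$. Then $w_n'$ exists exactly when $u$ has a successor $u'$. In that case $w_n'=u'\square^j$ with $j\geq1$, so $w_{n+2}$ has the same form with $u'$ in place of $u$. Hence $g$ has a derivation from $P_{\mathcal M}$ if and only if $\mathcal M$ never halts.

Any such derivation is a lift of $\D$, and it is consistent. Indeed, $w_n$ is a suffix of $w_{n+1}$ for $n\geq1$, and $w_0$ is a suffix of $w_2=\square^{a+b}$. Every term in the derivation is a suffix of some $w_n$, so there is one coloured numeral of each length.

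If $\mathcal M$ never halts, then $g$ is provable from $P_{\mathcal M}$ by Theorem~\ref{thm:lift} or Theorem~\ref{thm:loeb}. Conversely, if $g$ is provable, then it has a derivation, and $\mathcal M$ never halts. Provability is recursively enumerable and non-halting is not, which is a contradiction. \qed
\end{proof}

The same encoding shows where lifting stops. In part (c) below, derivations and lifts may contain infinite trees as terms.

\begin{proposition}[Limits of lifting]\label{prop:sharp}
In each of the following cases there is a provable closed atom with a unique derivation, and a lift of that derivation whose root is not provable in the same calculus.
\begin{enumerate}
\item[(a)] The calculus is co-fohh. Here the lift is necessarily not consistent.
\item[(b)] The calculus is co-hohh, the lift is consistent, and the given proof contains no fixed-point term.
\item[(c)] The calculus is co-hohh, the lift is consistent, and the given proof is an $\iota$-proof that uses only the guarded terms of~\cite{KL}.
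\end{enumerate}
\end{proposition}

\begin{proof}
The construction in Lemma~\ref{lem:unfold} also applies to \emph{co-hohh}, with closed terms modulo $\conv$ in place of first-order terms. Constructors remain distinct and injective, by confluence. So in both calculi provability is recursively enumerable and yields a derivation. It thus suffices to give, in each case, a computable family of colourings for which the existence of a derivation is not recursively enumerable.

(a) Take (4), (5) and $\add\ x\ (s\ 0)\ z\land h\ z\supset h\ x$. The lemma $\forall x\,(\add\ x\ (s\ 0)\ (s\ x)\supset h\ x)$ has a guarded proof, with $z:=s\ x$, and yields $h\ (s\ (s\ 0))$. Colour $\add$ as above, and colour the new clause as $\add_{p_2}\,x\ (s_\square\,0)\ z\land h\ z\supset h\ x$. Each round performs one step of $\mathcal M$ and appends a blank. So $h\ (q_0\square)$ has a derivation exactly when $\mathcal M$ never halts.

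(b) We quantify over contexts, as Fu does for Fibonacci words~\cite{Fu}. For $f:\iota\to\iota$, let $\mathit{Add}(f)$ be $\forall xyz\,(\add\ x\ y\ z\supset\add\ (f\,x)\ y\ (f\,z))$. Consider
\[\forall f_1 f_2\ \big(\mathit{Add}(f_1)\land\mathit{Add}(f_2)\supset\fib\ (f_1\,0)\ (f_2\,0)\big).\]
Resolve against (7) with $z:=f_1\,(f_2\,0)$. The addition follows from (4) and $\mathit{Add}(f_1)$. The other subgoal follows from the coinductive hypothesis for $f_2$ and $f_1\circ f_2$, since $\mathit{Add}$ is closed under composition. Clause (5) gives $\mathit{Add}(\lambda x.\,s^k x)$ for each $k$, so $\fib\ a\ b$ is provable. Now use the colourings $P_{\mathcal M}$.

(c) Take the clauses
\begin{align*}
&\mathit{from}\ (s\ u)\ x\supset\mathit{from}\ u\ [u\,|\,x], &&\mathit{zip}\ x\ y\supset\mathit{zip}\ [u\,|\,x]\ [v\,|\,y],\\
&\mathit{from}\ u\ x\land\mathit{zip}\ x\ y\land\mathit{rows}\ (e\ u)\ y\supset\mathit{rows}\ u\ x, &&\mathit{rows}\ 0\ x\supset g,
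\end{align*}
and the guarded term $\mathit{fr}=\mathit{fix}\,\lambda f u.\,[u\,|\,f\,(s\ u)]$. The universal closures of $\mathit{from}\ u\ (\mathit{fr}\,u)$, of $\mathit{zip}\ (\mathit{fr}\,u)\ (\mathit{fr}\,v)$ and of $\mathit{rows}\ u\ (\mathit{fr}\,u)$ have guarded proofs, in this order, and yield $g$. The streams in the unique derivation are the pairwise distinct trees $\mathit{fr}\,(s^i(e^j\,0))$.

Given a finite set of Wang tiles, use the tiles as the colours of $[\_\,|\,\_]$, $\mathit{from}$ and $\mathit{rows}$, the colour of each predicate recording the first tile of its stream. Let the clauses for $\mathit{from}$ enforce horizontal matching, those for $\mathit{zip}$ enforce vertical matching, and the clause for $g$ fix the tile at the origin. Derivations of $g$ then correspond to tilings of the quadrant with that origin, and they are all consistent. The existence of such a tiling is $\Pi^0_1$-complete~\cite{BGG}. \qed
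\end{proof}

Part (b) shows that the restriction on quantifiers in Theorem~\ref{thm:fib} is needed.

\section{Conclusions, Discussion, Future and Related Work}\label{sec:concl}

In~\cite{KL}, the first-order and higher-order halves of the diamond are distinguished by whether a proof builds infinite data. Lifting gives another distinction. A first-order proof handles terms only through finitely many patterns, so it can be refined to follow any consistent finite annotation of them. A function variable stands for a context of unbounded size, which may need different colours each time it is applied. The Fibonacci program repeatedly uses the output of one addition to drive a later one, and its colourings can run any Turing machine. This rules out first-order lemmas even after the stream has been deleted.

The closest unprovability result we know of is by Komendantskaya, Rozplokhas and Basold~\cite{KRB}. They exhibit a goal that has no cut-free proof but follows from one lemma. Theorem~\ref{thm:fib} excludes all lemmas with quantifiers over individuals. No method that searches for such lemmas, including that of~\cite{FKSP}, can therefore succeed on this program. Fu~\cite{Fu} erases corecursive proofs to $\lambda Y$-terms, keeping only the names of the clauses. That erasure cannot give Theorem~\ref{thm:fib}, because the proof in Proposition~\ref{prop:sharp}(b) already generates the right tree of clause names. Kostyukov, Mordvinov and Fedyukovich~\cite{KMF} prove by pumping that certain Horn problems have no invariant in a fixed first-order assertion language. Our lemmas may instead mention the program's own predicates under nested implications.

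The proof of Theorem~\ref{thm:lift} borrows from higher-order model checking. Computing a greatest fixed point over finitely many refinements of a type is the method of Aehlig~\cite{Aeh} and Kobayashi~\cite{Kob}. Kobayashi also guesses a finite annotation for a resource when the resource is created. Refinement by intersections goes back to Freeman and Pfenning~\cite{FP}. Colouring only the predicates corresponds to running a tree automaton on the derivation, which is the setting of~\cite{Aeh,Kob}. What we add is the colouring of the terms, through quantifiers and substitution, with a guarded proof as the result. Some limit on such extensions is to be expected, since monadic second-order logic on $\lambda Y$ B\"ohm trees with binding links is undecidable~\cite{CM}.

Two questions remain. Consistency is sufficient for lifting, but a particular proof may also follow some inconsistent lifts, and we have no exact description of these. We also do not know which inductive principles can be added to \emph{co-fohh}, as \cite{KL} proposes, without losing Theorem~\ref{thm:lift}.

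\appendix

\section{Proofs of Lemmas~\ref{lem:inv} and~\ref{lem:unfold}}\label{app:prelim}

\subsection{Lemma~\ref{lem:inv} (Invariants)}

Suppose that $P^\theta\vdash\theta$ and $\theta\vdash A$. We take $P^\theta$ as the only lemma. Its guarded proof reaches the head of each clause of $P$ under the assumption $\theta\supset B$, where $B$ is the body. Resolve against that clause. The coinductive hypothesis $P^\theta$ is now available. It gives $\theta$, and hence $B$. So $P\looparrowright P^\theta$, and $P^\theta\vdash A$.

Conversely, let $A$ be proved with lemmas $\theta_1,\dots,\theta_k$, and put $\theta=P\land\theta_1\land\dots\land\theta_k$. Then $\theta\vdash A$. Extend the operation $(-)^\theta$ to all core formulae: it fixes atoms and $\top$, commutes with $\land$ and $\forall$, and sends $\varphi\supset\psi$ to $(\theta\supset\varphi)\supset\psi^\theta$. Clearly $\varphi^\theta\vdash\varphi$. It is therefore enough to show $P^\theta\vdash\theta_i^\theta$, which we do by induction on $i$.

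Decompose $\theta_i^\theta$ by introduction rules. Wherever the guarded proof of $\theta_i$ reaches an atom $A_0$ under assumptions $\Gamma$, we reach $A_0$ under the assumptions $\theta\supset\varphi$ for $\varphi\in\Gamma$. The guarded proof resolves $A_0$ against some $K\in P\cup\{\theta_1,\dots,\theta_{i-1}\}$, and proves each resulting subgoal $G$ from $\theta$ and $\Gamma$. Our assumptions thus give $\theta\supset G$ for each subgoal. The formula $K^\theta$ is available by the induction hypothesis or as a member of $P^\theta$, and it yields $A_0$. This direction applies verbatim to \emph{co-hohh}, with conversion added to $\vdash$. \qed

\subsection{Lemma~\ref{lem:unfold} (Unfolding)}

Let $\gamma$ assign closed terms to variables. Define sets of \emph{values} $\sem\varphi_\gamma$ as follows.
\begin{itemize}
\item For an atom $A$, the values are the partial derivations with root $A\gamma$.
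\item $\sem\top_\gamma$ is a singleton, and $\sem{\varphi\land\psi}_\gamma=\sem\varphi_\gamma\times\sem\psi_\gamma$.
\item $\sem{\varphi\supset\psi}_\gamma$ is the set of all functions from $\sem\varphi_\gamma$ to $\sem\psi_\gamma$.
\item $\sem{\forall x\,\varphi}_\gamma=\prod_t\sem\varphi_{\gamma[x:=t]}$, where $t$ ranges over closed terms.
\end{itemize}
A natural deduction $\pi$ of $\Gamma\vdash\varphi$ denotes, in the usual way, a function $\sem\pi$ from values of $\Gamma$ to values of $\varphi$. Each formula has a default value $\Omega$. It is the open leaf at an atom, and is defined pointwise elsewhere.

Take $\theta$ from Lemma~\ref{lem:inv}, with deductions $\pi$ of $P^\theta\vdash\theta$ and $\rho$ of $\theta\vdash A$. For $v\in\sem\theta$, define $k(v)\in\sem{P^\theta}$ as follows. Its component for a clause $K=\forall\bar x\,(B\supset A_0)$ takes terms $\bar t$ and a value $f$ of $\theta\supset B$. It returns the tree whose top node is $K$ instantiated by $\bar t$ and whose subtrees are $f(v)$. Put
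\[v_0=\Omega,\qquad v_{n+1}=\sem\pi(k(v_n)),\qquad\D_n=\sem\rho(v_n).\]
Each $\D_n$ is given by a simply typed program without recursion, so it can be computed by normalisation.

Define relations $\sqsubseteq_n$ on values. At an atom, $a\sqsubseteq_n b$ means that $a$ is a prefix of $b$ and has no open leaf at depth less than $n$. At $\top$, $\land$ and $\forall$ the definition is pointwise. At an implication, $f\sqsubseteq_n f'$ means that $a\sqsubseteq_m b$ implies $f(a)\sqsubseteq_m f'(b)$ for all $m\leq n$. By induction on formulae, $\sqsubseteq_{n+1}$ is contained in $\sqsubseteq_n$, and $\Omega\sqsubseteq_0 b$ for all $b$. By induction on deductions, their denotations preserve each $\sqsubseteq_n$.

Moreover, $v\sqsubseteq_n v'$ implies $k(v)\sqsubseteq_{n+1}k(v')$. To see this, let $f\sqsubseteq_m f'$ with $m\leq n+1$, and put $m^-=\max(m-1,0)$. Then $f(v)\sqsubseteq_{m^-}f'(v')$, and adding the top node raises the index by one. Starting from $v_0\sqsubseteq_0v_1$, we obtain $v_n\sqsubseteq_nv_{n+1}$ for all $n$. Hence $\D_n\sqsubseteq_n\D_{n+1}$. \qed

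\section{Full Proof of Theorem~\ref{thm:lift}}\label{app:lift}

We keep $\theta$, $\pi$, $\rho$, $k$ and $v_n$ from Appendix~\ref{app:prelim}. Let $\Sigma'$ be the signature of $P'$.

\subsubsection*{Analysis.}
Fix any function $\kappa$ that assigns to each closed $\Sigma$-term $f\,\bar t$ a colour of $f$. A \emph{$\kappa$-lift} is a lift in which every occurrence of every closed term $t$ has $\kappa(t)$ as its head symbol. Every consistent lift is a $\kappa$-lift for some $\kappa$. An assignment $\gamma$ lets us colour open terms too:
\[\kappa_\gamma(x)=x,\qquad\kappa_\gamma(f\,t_1\cdots t_j)=\kappa\big((f\,t_1\cdots t_j)\gamma\big)\ \kappa_\gamma(t_1)\cdots\kappa_\gamma(t_j).\]

Let $\Delta$ be a finite set of core formulae over $\Sigma'$, possibly with free variables. Let $\delta$ assign arbitrary $\Sigma'$-terms to variables, independently of $\gamma$. For $a\in\sem\varphi_\gamma$, we define when $\Delta$ \emph{forces} $a$, written $\Delta\Vdash a:\varphi\,[\gamma,\delta]$.
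\begin{itemize}
\item At an atom $p\,\bar t$: whenever $a$ has a $\kappa$-lift whose root has predicate $p'$, we have $\Delta\vdash(p'\,\kappa_\gamma(\bar t))\delta$.
\item At $\top$: always. At $\land$: componentwise.
\item At $\varphi\supset\psi$: whenever $\Delta'\vdash\Delta$ and $\Delta'\Vdash b:\varphi\,[\gamma,\delta]$, we have $\Delta'\Vdash a(b):\psi\,[\gamma,\delta]$.
\item At $\forall x\,\varphi$: for all closed $\Sigma$-terms $t$ and all $\Sigma'$-terms $u$, we have $\Delta\Vdash a(t):\varphi\,[\gamma[x:=t],\delta[x:=u]]$.
\end{itemize}
Forcing passes from $\Delta$ to any $\Delta'$ with $\Delta'\vdash\Delta$. It depends on $\gamma$ and $\delta$ only at the free variables of $\varphi$, so we omit them for closed formulae.

\begin{lemma}[Soundness of forcing]\label{lem:sound}
Let $\sigma$ be a natural deduction of $\Gamma\vdash\varphi$. If $\Delta$ forces values $\bar a$ of $\Gamma$ at $[\gamma,\delta]$, then $\Delta\Vdash\sem\sigma(\bar a):\varphi\,[\gamma,\delta]$.
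\end{lemma}

\begin{proof}
For a $\Sigma$-term $t$, put $\gamma^*=\gamma[x:=t\gamma]$ and $\delta^*=\delta[x:=\kappa_\gamma(t)\delta]$. Induction on a term $r$ gives
\[\kappa_\gamma(r[x:=t])\,\delta=\kappa_{\gamma^*}(r)\,\delta^*.\]
So forcing $\varphi[x:=t]$ at $[\gamma,\delta]$ is the same as forcing $\varphi$ at $[\gamma^*,\delta^*]$. Now use induction on $\sigma$. The last observation handles $\forall$-elimination. For $\forall$-introduction, the eigenvariable is not free in $\Gamma$, so $\bar a$ stays forced when its two values change. For $\supset$-introduction, $\bar a$ stays forced in every stronger context. The other rules are immediate from the definition. \qed
\end{proof}

The \emph{refinements} of $\varphi$ form a finite set $R(\varphi)$ of $\Sigma'$-formulae, whose free variables are among those of $\varphi$:
\begin{align*}
R(A)&=\{A'\mid A'\text{ erases to }A\}, & R(\top)&=\emptyset,\\
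R(\varphi\land\psi)&=R(\varphi)\cup R(\psi), & R(\forall x\,\varphi)&=\{\forall x\,e\mid e\in R(\varphi)\},\\
R(\varphi\supset\psi)&=\{Y\supset e\mid Y\subseteq R(\varphi),\ e\in R(\psi)\}.
\end{align*}
The next lemma says that forcing depends only on which refinements are derivable.

\begin{lemma}[Finite support]\label{lem:support}
Let $a\in\sem\varphi_\gamma$.
\begin{enumerate}
\item[(i)] $R(\varphi)\delta\Vdash a:\varphi\,[\gamma,\delta]$ for every $\delta$.
\item[(ii)] Suppose that $\Delta\Vdash a:\varphi\,[\gamma,\delta]$, and let $X=\{e\in R(\varphi)\mid\Delta\vdash e\delta\}$. Then $X\delta'\Vdash a:\varphi\,[\gamma,\delta']$ for every $\delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are by induction on the formula. At an atom $p\,\bar t$ they hold because $p'\,\kappa_\gamma(\bar t)$ belongs to $R(p\,\bar t)$ and does not depend on $\delta$. The cases $\top$ and $\land$ are immediate. For the rest of (i), note that $R(\varphi\supset\psi)\delta\vdash R(\psi)\delta$, by taking $Y=\emptyset$, and that $R(\forall x\,\varphi)\delta\vdash R(\varphi)\,\delta[x:=u]$. Two cases of (ii) remain.

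\emph{Case $\varphi\supset\psi$.} Let $\Delta'\vdash X\delta'$ and $\Delta'\Vdash b:\varphi\,[\gamma,\delta']$. Put
\[Y=\{e\in R(\varphi)\mid\Delta'\vdash e\delta'\},\qquad Z=\{e\in R(\psi)\mid\Delta,Y\delta\vdash e\delta\}.\]
The induction hypothesis for $\varphi$, used from $\delta'$ to $\delta$, gives $Y\delta\Vdash b:\varphi\,[\gamma,\delta]$. Hence $\Delta,Y\delta\Vdash a(b):\psi\,[\gamma,\delta]$. The induction hypothesis for $\psi$, used from $\delta$ to $\delta'$, gives $Z\delta'\Vdash a(b):\psi\,[\gamma,\delta']$. For each $e\in Z$, the formula $Y\supset e$ lies in $X$. So $\Delta'\vdash Z\delta'$, and $\Delta'$ forces $a(b)$ at $[\gamma,\delta']$.

\emph{Case $\forall x\,\varphi$.} Let $t$ and $u$ be given. Choose a variable $z$ that occurs neither in $\Delta$ nor in the values of $\delta$ at the free variables of $\forall x\,\varphi$. Then $\Delta\Vdash a(t):\varphi\,[\gamma[x:=t],\delta[x:=z]]$. Put $Y=\{e\in R(\varphi)\mid\Delta\vdash e\,\delta[x:=z]\}$. By the induction hypothesis,
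\[Y\,\delta'[x:=u]\Vdash a(t):\varphi\,[\gamma[x:=t],\delta'[x:=u]].\]
Since $z$ is fresh, $\forall x\,e\in X$ for every $e\in Y$. Hence $X\delta'\vdash Y\,\delta'[x:=u]$, as required. \qed
\end{proof}

\subsubsection*{Construction.}
Define sets of closed formulae, which do not depend on $\kappa$, by
\[X_0=R(\theta),\qquad X_{n+1}=\{e\in R(\theta)\mid(P')^{X_n}\vdash e\}.\]
If $X\subseteq Y$, then $X\supset B$ entails $Y\supset B$, and so $(P')^Y\vdash(P')^X$. The step from $X_n$ to $X_{n+1}$ is therefore monotone, and the sequence decreases. For $N=|R(\theta)|$ we have $X_N=X_{N+1}$, which gives
\[(P')^{X_N}\vdash X_N.\]
The number $N$ is computable from $\theta$ and $\Sigma'$.

\subsubsection*{Verification.}
We show by induction that $X_n\Vdash v_n:\theta$. For $n=0$ this is Lemma~\ref{lem:support}(i). Assume it for $n$. We claim that $(P')^{X_n}\Vdash k(v_n):P^\theta$.

Take a clause $K=\forall\bar x\,(B\supset p\,\bar t)$ of $P$, where $B=p_1\bar t_1\land\dots\land p_j\bar t_j$. Take any $\gamma$ and $\delta$, any $\Delta\vdash(P')^{X_n}$, and any $f$ with $\Delta\Vdash f:\theta\supset B\,[\gamma,\delta]$. By the induction hypothesis,
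\[\Delta,X_n\Vdash f(v_n):B\,[\gamma,\delta].\]
Suppose that the tree with top node $K\gamma$ and subtrees $f(v_n)$ has a $\kappa$-lift whose root has predicate $p'$. The clause of $P'$ at the top of this lift erases to $K$, and its function symbols are dictated by $\kappa$. It therefore has the form
\[\forall\bar x\,\big(p_1'\,\kappa_\gamma(\bar t_1)\land\dots\land p_j'\,\kappa_\gamma(\bar t_j)\supset p'\,\kappa_\gamma(\bar t)\big),\]
where the $i$th subtree has a $\kappa$-lift whose root has predicate $p_i'$. Write $B'$ for the body of this clause. The definition of forcing at atoms gives $\Delta,X_n\vdash B'\delta$, so $\Delta\vdash X_n\supset B'\delta$. Since $\Delta\vdash(P')^{X_n}$, we get $\Delta\vdash(p'\,\kappa_\gamma(\bar t))\delta$. This proves the claim.

Lemma~\ref{lem:sound} for $\pi$ now gives $(P')^{X_n}\Vdash v_{n+1}:\theta$, and Lemma~\ref{lem:support}(ii) gives $X_{n+1}\Vdash v_{n+1}:\theta$. This completes the induction.

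Finally, suppose that $\D_N$ has a consistent lift with root $A'$, and choose $\kappa$ so that it is a $\kappa$-lift. Lemma~\ref{lem:sound} for $\rho$ gives $X_N\Vdash\D_N:A$, and hence $X_N\vdash A'$. Together with $(P')^{X_N}\vdash X_N$ and Lemma~\ref{lem:inv}, this shows that $A'$ is provable from $P'$. \qed

\section{Full Proof of Theorem~\ref{thm:loeb}}\label{app:loeb}

In this appendix $\vdash$ is derivability in \iFOL\ with $\bot$, and contexts contain arbitrary formulae. Note that $\later$ is monotone and preserves finite conjunctions. Fix a deduction $\pi$ of $P^\later\vdash A$. We give the cases that have to be added to Appendices~\ref{app:prelim} and~\ref{app:lift}.

\subsubsection*{Unfolding.}
Put $\sem{\later\varphi}_\gamma=\sem\varphi_\gamma$ and $\sem\bot_\gamma=\{\Omega\}$. A value of $\varphi_1\lor\varphi_2$ is $\Omega$ or a pair $(i,a)$ with $a\in\sem{\varphi_i}_\gamma$. A value of $\exists x\,\varphi$ is $\Omega$ or a pair $(t,a)$ with $a\in\sem\varphi_{\gamma[x:=t]}$.

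Deductions now have a denotation $\sem-_n$ for each $n$. The eliminations of $\bot$, $\lor$ and $\exists$ return $\Omega$ when their major premise has value $\Omega$. The rules \textsc{next} and \textsc{mon} denote identities. Given values for its context, the premise of \textsc{l\"ob} denotes a function $\Phi$ on $\sem\varphi_\gamma$, and the conclusion denotes $\Phi^n(\Omega)$. Each clause of $P^\later$ has as its value the function that builds a tree from its subtrees. Let $\D_n$ be the result of applying $\sem\pi_n$ to these values.

At $\later\varphi$, let $\sqsubseteq_m$ be the relation $\sqsubseteq_{m^-}$ of $\varphi$, where again $m^-=\max(m-1,0)$. At $\bot$, $\lor$ and $\exists$, let $\Omega\sqsubseteq_m b$ hold exactly when $m=0$. A pair is related only to pairs with the same first component and a related second component.

For $m\leq n$ and any deduction $\sigma$, the functions $\sem\sigma_n$ and $\sem\sigma_{n+1}$ send $\sqsubseteq_m$-related arguments to $\sqsubseteq_m$-related results. We prove this by induction on $\sigma$. If an elimination meets $\Omega$ on the left, then $m=0$ and the result $\Omega$ is related to everything. For \textsc{l\"ob}, let $\Phi$ and $\Phi'$ be the two denotations of the premise. For $j\leq m$, the relation $a\sqsubseteq_{j^-}b$ implies $\Phi(a)\sqsubseteq_j\Phi'(b)$. Induction on $i$ gives $\Phi^i(\Omega)\sqsubseteq_{\min(i,m)}(\Phi')^{i+1}(\Omega)$, and we take $i=n$. The other rules follow directly from the definitions.

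The value of each clause is related to itself at every index, because adding a node compensates for $\later$. Hence $\D_n\sqsubseteq_n\D_{n+1}$, which proves Lemma~\ref{lem:unfold} for this logic.

\subsubsection*{Forcing and refinements.}
The additional clauses of forcing, at $[\gamma,\delta]$, are these.
\begin{itemize}
\item At $\bot$, $\lor$ and $\exists$, the context $\Delta$ forces $\Omega$ when $\Delta\vdash\bot$.
\item It forces $(i,a)$ at $\varphi_1\lor\varphi_2$ when it forces $a$ at $\varphi_i$.
\item It forces $(t,a)$ at $\exists x\,\varphi$ when there are a formula $\xi$ and a variable $z$ with $\Delta\vdash\exists z\,\xi$ and $\xi\Vdash a:\varphi\,[\gamma[x:=t],\delta[x:=z]]$. Here $z$ must not occur in the values of $\delta$ at the free variables of $\exists x\,\varphi$.
\item It forces $a$ at $\later\varphi$ when there is a formula $\xi$ with $\Delta\vdash\later\xi$ and $\xi\Vdash a:\varphi\,[\gamma,\delta]$.
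\end{itemize}
These clauses are monotone in $\Delta$ and respect the substitution property in Lemma~\ref{lem:sound}. The additional refinements are
\begin{align*}
R(\bot)&=\{\bot\},& R(\varphi\lor\psi)&=R(\varphi)\cup R(\psi)\cup\{\bot\},\\
R(\later\varphi)&=\{\later e\mid e\in R(\varphi)\},& R(\exists x\,\varphi)&=\{\exists x\,Y\mid Y\subseteq R(\varphi)\}\cup\{\bot\}.
\end{align*}

Lemma~\ref{lem:support} still holds. The cases of $\Omega$ and of $\lor$ are immediate. For part (i), take $\xi=R(\varphi)\delta$ at $\later\varphi$, and $\xi=R(\varphi)\,\delta[x:=z]$ at $\exists x\,\varphi$.

For part (ii) at $\later\varphi$, let $\xi$ be a witness, and put $Y=\{e\in R(\varphi)\mid\xi\vdash e\delta\}$. Then $\later e\in X$ for all $e\in Y$. By the induction hypothesis, $Y\delta'$ is a witness for $X\delta'$. At $\exists x\,\varphi$, put $Y=\{e\in R(\varphi)\mid\xi\vdash e\,\delta[x:=z]\}$. Then $\exists x\,Y\in X$, and $Y\,\delta'[x:=z']$ is a witness for any fresh $z'$. In particular, the variable in the clause for $\exists$ can always be chosen to avoid any given finite set.

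\subsubsection*{Soundness of forcing.}
Let $N$ be at least $|R(\varphi)|$ for every formula $\varphi$ to which $\pi$ applies \textsc{l\"ob}. We prove Lemma~\ref{lem:sound} for $\sem-_N$ and the subdeductions of $\pi$.
\begin{enumerate}
\item If an elimination meets $\Omega$, then $\Delta\vdash\bot$, and $\Delta$ forces every value by Lemma~\ref{lem:support}(i). The remaining cases for $\lor$ are immediate.
\item For $\exists$-introduction, the substitution property shows that $\Delta$ forces the value $a$ of the premise at $\varphi\,[\gamma[x:=t],\delta[x:=u]]$, for suitable $t$ and $u$. Lemma~\ref{lem:support}(ii) gives $Y\subseteq R(\varphi)$ with $\Delta\vdash Y\,\delta[x:=u]$, and $\xi=Y\,\delta[x:=z]$ is then a witness for $(t,a)$.
\item For $\exists$-elimination on a pair, choose a witness $\xi$ with $z$ fresh. By the induction hypothesis, $\Delta,\xi$ forces the result at the conclusion $\psi$. By Lemma~\ref{lem:support}(ii), the result is forced by $Y\delta$ for some $Y\subseteq R(\psi)$ with $\Delta,\xi\vdash Y\delta$. As $z$ is not free in $\Delta$ or $Y\delta$, we have $\Delta\vdash Y\delta$.
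\item For \textsc{next}, take $\xi=\Delta$. For \textsc{mon}, take the conjunction of the witnesses for the function and for its argument.
\item For \textsc{l\"ob}, let the premise denote $\Phi$. Put $Y_0=R(\varphi)$ and
\[Y_{i+1}=\{e\in R(\varphi)\mid\Delta,\later(Y_i\delta)\vdash e\delta\}.\]
Then $Y_i\delta$ forces $\Phi^i(\Omega)$ for every $i$. For $i=0$ this is Lemma~\ref{lem:support}(i). If it holds for $i$, then $\Delta,\later(Y_i\delta)$ forces $\Phi^i(\Omega)$ at $\later\varphi$. By the induction hypothesis for the premise it forces $\Phi^{i+1}(\Omega)$ at $\varphi$, and Lemma~\ref{lem:support}(ii) gives the statement for $i+1$. The sets $Y_i$ decrease, so $Y_N=Y_{N+1}$. The rule \textsc{l\"ob} now gives $\Delta\vdash Y_N\delta$, and so $\Delta$ forces $\Phi^N(\Omega)$.
\end{enumerate}

Finally, $(P')^\later$ forces the value of each clause of $P^\later$. Let $\Delta\vdash(P')^\later$ force the subtrees at the delayed body atoms, and suppose that the tree built from them has a $\kappa$-lift. The clause at the top of this lift has the form found in Appendix~\ref{app:lift}. The witness for the $i$th subtree entails $(p_i'\,\kappa_\gamma(\bar t_i))\delta$, so $\Delta\vdash\later(p_i'\,\kappa_\gamma(\bar t_i))\delta$. The corresponding clause of $(P')^\later$ gives the coloured head.

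Hence $(P')^\later\Vdash\D_N:A$ for every $\kappa$. If $\D_N$ has a consistent lift with root $A'$, it follows that $(P')^\later\vdash A'$. \qed

\end{document}
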